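# Finding Effectors When Influence Is Mutual

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-EFFECTORS problem asks for at most k active nodes whose cascade best matches an observed activation state. It is solvable on rooted trees and very hard to approximate on directed networks. We ask whether a guarantee within the budget becomes possible when influence is *symmetric*, so that each edge has the same probability in both directions. We show that it does, under the Independent Cascade model with a 0–1 activation vector. For every symmetric network on n nodes and every ε ∈ (0,1], a randomized algorithm running in time polynomial in the input size and 1/ε returns **at most k** active nodes. With high probability, their cost is at most O(log³(2n/ε))·OPT + ε. Here OPT may even use inactive nodes. The additive term can be dropped whenever an edge of probability at least 1/poly(n) joins an active node to an inactive one. The algorithm rounds a linear relaxation, and we show that this relaxation has integrality gap Ω(log n/log log n).

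**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** effectors, independent cascade, approximation algorithms, percolation

## 1. INTRODUCTION

Figure 1 shows a network in which every node is active. The group U has 100 members, who always influence one another. Each of s₁ and s₂ is joined to U by an edge that works, in either direction, with probability 0.999. The cost of a set of effectors is the expected number of nodes on which its cascade disagrees with the observation.

```
            0.999           0.999
     s1 ------------- U ------------- s2
```

**Figure 1: A symmetric network. U is a group of 100 nodes.**

With two effectors, the best choice is {s₁, s₂}, at cost 0.0001. The two cooperate, since U is missed only if both edges fail. Now lower the budget to one. Keeping either effector costs more than 0.1, while replacing both by a member of U costs 0.002. So a node cannot simply be assigned to its nearest effector, and a solution that is too large cannot simply be pruned.

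Lappas, Terzi, Gunopulos and Mannila [12] introduced this problem. They solve it on rooted trees and reduce other networks to trees heuristically. Hardness on general networks is the reason for the heuristic. However, the reductions behind strong hardness use edges that transmit in one direction only, while many relations, such as physical contact, are mutual. This suggests a question: *if influence is mutual, can we find a provably good explanation on an arbitrary network without exceeding the budget?*

**Our contribution:** We give an algorithm for all symmetric networks that uses at most k active effectors and has cost O(log³(2n/ε))·OPT + ε (Theorem 1). On directed networks, even the factor n^{1−ζ} is NP-hard for every fixed ζ > 0. We know of no published algorithm with a nontrivial approximation ratio for this cost, within the budget, on general symmetric networks.

Our guarantee holds against all sets of k nodes. It therefore also bounds, on symmetric networks, the loss caused by the rule of [12] that effectors must be active. Finally, we show that the relaxation we use cannot certify a ratio better than Ω(log n/log log n) (Theorem 2).

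**Our approach:** We first turn a linear program into a good solution Y that may be too large. The main step is to partition Y into *cells* of logarithmic size. A node may depend on many effectors, but its strong dependencies all lie in one cell.

We then rebuild some of the cells with relaxed requirements. Either this saves enough effectors, or it yields a certificate that one cell is expensive to shrink. Certificates from different cells can be combined, and together they show that cheap cells remain to be tried.

**Roadmap:** Section 2 reviews related work and Section 3 collects the probabilistic tools. Section 4 states the problem and the main theorem. Sections 5, 6 and 7 construct Y, extract its cells, and meet the budget. Section 8 proves the integrality gap, and Section 9 concludes.

## 2. RELATED WORK

The closest work is that of Lappas et al. [12] and Bulteau et al. [4]. The latter study exact and parameterized complexity, and they allow inactive effectors. They also observe that the zero-cost case is easy, contrary to a lemma of [12]. For this reason we include a short proof of directed inapproximability in Section 4.

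Nguyen et al. [15] minimize the same kind of cost without a budget. Their ratio is about 2Δ, where Δ is the largest number of active nodes that can reach one node. Tong et al. [18] keep the budget but optimize different objectives.

When all nodes are active, the optimal solutions are those of influence maximization [9]. On undirected networks that problem is APX-hard [17], and the greedy algorithm slightly beats 1 − 1/e [10]. These guarantees concern the number of nodes reached. They give no ratio for the number of nodes missed, which may be far smaller than n. Clustering of uncertain graphs [5] measures the connection of each node to a single center, whereas our effectors cooperate.

Our use of per-node costs from a linear program follows Lin and Vitter [14]. Our plan of first exceeding the budget and then recovering it follows the k-median algorithm of Charikar et al. [6]. Their rounding relies on nearest centers, which Figure 1 rules out here.

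The deterministic counterpart of our problem is source location [1]. Its analysis uncrosses minimum cuts, as in the work of Gomory and Hu [7]. Our cells are a probabilistic substitute for that argument.

Our tools come from percolation: the conditional correlation inequality of van den Berg, Häggström and Kahn [2], and a lemma of Kozma and Nitzan [11]. We use the inequality conjectured in [11] once, to handle inactive nodes. It was proved in 2026 [13, 16], and [3, 8] give expositions.

## 3. PRELIMINARIES

A network G = (V, E, p) has n nodes. It is *symmetric* if p(u→v) = p(v→u) for all u and v. The 0–1 activation vector is described by its set A of active nodes. We write X − v for X∖{v} and X + v for X ∪ {v}.

### 3.1 The information-propagation model

We use the Independent Cascade model. On a symmetric network it has a standard equivalent description. Each undirected edge is *live* independently with its probability, and a cascade from X reaches the nodes joined to X by live paths.

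Let K_v be the *cluster* of v, that is, its component in the live graph. Let α(v,X) be the probability that X reaches v, and put

$$h(v,X)=1-\alpha(v,X)=\Pr[K_v\cap X=\emptyset].$$

When h(v,X) > 0, we write P_{v,X} for probability conditioned on K_v ∩ X = ∅.

### 3.2 Correlation inequalities

**FACT 1** ([2], Theorems 1.3 and 2.1). *Under P_{v,X}, any two functions that are increasing in the live cluster of v and decreasing in the live clusters of X are positively correlated.*

We use two immediate consequences. If 𝓔 is an increasing event of K_v and X ⊆ X′, then

$$P_{v,X'}(\mathcal E)\le P_{v,X}(\mathcal E). \tag{1}$$

Also, for every set S,

$$P_{v,X}(K_v\cap S=\emptyset)\ge\prod_{s\in S}\bigl(1-P_{v,X}(s\in K_v)\bigr). \tag{2}$$

The next lemma is essentially Lemma 2 of [11].

**LEMMA 1.** *Let Z ⊆ V. For each z ∈ Z, let X_z ⊇ Z − z satisfy h(z,X_z) > 0. Then every node u satisfies*

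$$\sum_{z\in Z}P_{z,X_z}(u\in K_z)\le1.$$

**PROOF.** By (1), we may assume X_z = Z − z. Let 𝓓 be the event that all nodes of Z lie in different clusters. It has positive probability, since no two of them are joined by edges of probability 1.

Under P_{z,Z−z}, the event 𝓓 is decreasing in the clusters of Z − z. Fact 1 gives P_{z,Z−z}(u ∈ K_z) ≤ Pr[u ∈ K_z | 𝓓]. On 𝓓, the events u ∈ K_z are disjoint. □

**FACT 2** (Kozma–Nitzan inequality; see [8], Theorem 1). *For nodes u and s and a nonempty set S,*

$$\alpha(u,\{s\})\ge\alpha(u,S)\min_{v\in S}\alpha(v,\{s\}).$$

The same holds with any set O in place of {s}. To see this, join a new node s to O by edges of probability 1.

## 4. THE PROBLEM

**PROBLEM 1 (k-EFFECTORS [12]).** *Given G, A and k, find X ⊆ A with |X| ≤ k that minimizes*

$$C(X)=\sum_{v\in A}h(v,X)+\sum_{u\notin A}\alpha(u,X).$$

We let OPT be the minimum of C over **all** sets of at most k nodes, active or not. This can only strengthen our upper bound. For comparison, we first record a standard reduction.

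**LEMMA 2.** *Fix ζ > 0. On directed acyclic networks with A = V, it is NP-hard to find at most k effectors of cost at most n^{1−ζ}·OPT + 1.*

**PROOF.** Take a SET COVER instance with a sets, b elements and budget k ≤ a. Create one node for each set and w nodes for each element. Each set points, with probability 1, to all copies of its elements.

If a cover exists, then OPT ≤ a. Otherwise every solution misses at least w − a copies of some element. Since n = a + bw, a large enough polynomial w gives w − a > n^{1−ζ}a + 1. □

**THEOREM 1.** *There is a randomized algorithm that takes a symmetric network, a 0–1 activation vector, a budget k and ε ∈ (0,1]. It runs in time polynomial in the input size and 1/ε, and returns X ⊆ A with |X| ≤ k. With probability at least 1 − 2^{−n},*

$$C(X)\le O\bigl(\log^3(2n/\varepsilon)\bigr)\cdot\mathrm{OPT}+\varepsilon .$$

**COROLLARY 1.** *Suppose that, in a symmetric network, an edge of probability p > 0 joins an active node to an inactive node. Then k-EFFECTORS has a randomized O(log³(2n/p))-approximation, in time polynomial in the input size and 1/p.*

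**PROOF.** Let the edge join v ∈ A to u ∉ A. Harris' inequality gives α(u,X) ≥ p·α(v,X). Hence C(X) ≥ 1 − α(v,X) + p·α(v,X) ≥ p for every X. Apply Theorem 1 with ε = p. □

Sections 5–7 prove Theorem 1. For a small absolute constant c₀ > 0, we set

$$\rho=c_0(\varepsilon/n)^2,\qquad m=2\lceil\log_2(4/\rho)\rceil,$$

$$\eta=\frac1{2m},\qquad\gamma=\frac1{16m},\qquad\beta=\frac{\eta\gamma}{4},\qquad M=30m,\qquad L=\frac{20M}{\beta}.$$

Thus L = O(m³). We fix a set O with |O| ≤ k and C(O) = OPT.

## 5. FINDING AN INITIAL SOLUTION

### 5.1 Sampling

For x ∈ [0,1]^V, write x(K) = Σ_{u∈K} x_u and define

$$r(v,x)=\mathbb E\,\max\{0,\,1-x(K_v)\}.$$

If x is the indicator of X, this equals h(v,X).

Let δ = γρ/100. We draw O(δ^{−2} n log(n/δ)) independent live graphs, and mark empirical averages with a hat. With probability at least 1 − 2^{−n}, the sample estimates all of the following within δ, simultaneously for all v, x, y and Y:

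$$r(v,x),\qquad \mathbb E\bigl[2^{-|K_v\cap Y|}\bigr],\qquad \mathbb E\bigl[2^{-|K_v\cap Y|}\mathbf 1\{y\notin K_v\}\bigr].$$

This follows from Hoeffding's inequality and a union bound. For x, it suffices to consider a grid of mesh δ/(4n).

From now on we assume that the sample is accurate. If an inaccurate sample makes a step fail or exceed its time bound, the algorithm returns the empty set.

### 5.2 Accounting for the inactive nodes

For B ⊆ A, define

$$F(B)=|A\setminus B|+\sum_{u\notin A}\alpha(u,B).$$

The empirical version of F is submodular, so we can minimize it in polynomial time. Let B be a minimizer.

**LEMMA 3.** *F(B) ≤ 2·OPT + 2nδ. Moreover, every X ⊆ B satisfies C(X) ≤ F(B) + Σ_{v∈B} h(v,X).*

**PROOF.** Let B\* = {v ∈ A : α(v,O) ≥ 1/2}. Then |A∖B\*| ≤ 2Σ_{v∈A} h(v,O). Fact 2 gives α(u,B\*) ≤ 2α(u,O) for every u. So F(B\*) ≤ 2·OPT, and sampling loses at most 2nδ. The second claim follows from α(u,X) ≤ α(u,B). □

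It remains to choose at most k nodes of B that miss few nodes of B.

### 5.3 The linear relaxation

The relaxation is

$$\min\Bigl\{\sum_{v\in B}r(v,x)\;:\;x\in[0,1]^V,\ x(V)\le k\Bigr\}. \tag{3}$$

Its empirical version is a linear program of polynomial size. Let x solve it, and put $r_v=\hat r(v,x)+\rho$. We write r(S) = Σ_{v∈S} r_v. The indicator of O is feasible, so

$$r_v\ge\max\{\rho,\,r(v,x)\},\qquad r(B)\le\mathrm{OPT}+2n\rho. \tag{4}$$

### 5.4 The `Balance` algorithm

`Balance` receives a set X₀ ⊆ B of fixed effectors and thresholds θ_v ≥ ρ for v ∈ B. It starts with Z = ∅ and applies the following rules until neither applies:

- Add v ∈ B to Z if ĥ(v, X₀ ∪ Z) > 3θ_v/2.
- Remove z from Z if ĥ(z, X₀ ∪ (Z − z)) < θ_z.

**LEMMA 4.** *`Balance` stops after O(n/ρ) steps. Its output Z ⊆ B∖X₀ satisfies*

$$h(v,X_0\cup Z)\le2\theta_v\quad(v\in B),\qquad h\bigl(z,X_0\cup(Z-z)\bigr)\ge\theta_z/2\quad(z\in Z).$$

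**PROOF.** Let N(X) be the average number of clusters that meet X in the sample. Then N(X + v) − N(X) = ĥ(v,X). So each step increases

$$N(X_0\cup Z)-\tfrac54\sum_{z\in Z}\theta_z$$

by at least ρ/4. This quantity starts nonnegative and never exceeds n. The two bounds follow from the stopping condition and δ ≤ ρ/2. □

Let Y be the output of `Balance` with X₀ = ∅ and θ_v = Mr_v. Then

$$h(v,Y)\le2Mr_v\quad(v\in B),\qquad h(y,Y-y)\ge Mr_y/2\quad(y\in Y). \tag{5}$$

If |Y| ≤ k, we return Y. Otherwise let t = |Y| − k ≥ 1 be the number of effectors that we must save.

## 6. EXTRACTING THE CELLS

We say that v ∈ B *leans on* y ∈ Y if

$$h(v,Y-y)\ge\rho\quad\text{and}\quad h(v,Y)\le\beta\,h(v,Y-y).$$

By (5), every y ∈ Y leans on itself.

To group the effectors, we weaken them. Add an auxiliary node g, joined to each member of Y by an edge of probability 1/2. The probability that v is not connected to g is

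$$H(v)=\mathbb E\,2^{-|K_v\cap Y|}.$$

Let ν_v be the law of the cluster of v given this event. It assigns to a set K the probability 2^{−|K∩Y|} Pr[K_v = K]/H(v). Fact 1 and Lemma 1 apply in the enlarged network. Define

$$d(v,w)=\nu_v(w\notin K_v).$$

We *tie* v ∈ B to y ∈ Y if the estimate of H(v) is at least 3ρ/8 and the estimate of H(v)d(v,y) is at most 3γ/2 times that of H(v). By our choice of δ:

- Every pair with H(v) ≥ ρ/2 and d(v,y) ≤ γ is tied.
- Every tied pair has H(v) ≥ ρ/4 and d(v,y) ≤ 2γ.

The ties form an undirected graph on B. For each component that meets Y, its intersection Q with Y is a *cell*. We denote the whole component by B_Q. The cells partition Y, and the sets B_Q are disjoint.

**LEMMA 5.** *Every cell has at most m members.*

**PROOF.** Every node of B_Q has H ≥ ρ/4. For members of Y this holds because H(y) ≥ h(y,Y − y)/2. Let u ∈ B_Q minimize H. We claim that any adjacent w, w′ ∈ B_Q satisfy

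$$d(u,w')\le d(u,w)+2\gamma. \tag{6}$$

There are two cases, according to the direction of the tie.

First suppose that d(w,w′) ≤ 2γ. If w ∈ K_u, then K_u = K_w. So, whenever the conditioning is defined, Fact 1 gives

$$\nu_u(w'\notin K_u\mid w\in K_u)=\nu_w(w'\notin K_w\mid u\in K_w)\le d(w,w').$$

This proves (6).

Now suppose that d(w′,w) ≤ 2γ. We may assume d(u,w′) > 0. The products H(u)(1 − d(u,w′)) and H(w′)(1 − d(w′,u)) are equal. Both are the probability that u and w′ share a cluster that avoids g. Since H(u) ≤ H(w′), we obtain d(w′,u) ≥ d(u,w′).

Apply Lemma 1 to Z = {u,w′} and the node w, with X_u = {g,w′} and X_{w′} = {g,u}. Passing to complements gives

$$1\le\nu_u(w\notin K_u\mid w'\notin K_u)+\nu_{w'}(w\notin K_{w'}\mid u\notin K_{w'})
\le\frac{d(u,w)}{d(u,w')}+\frac{d(w',w)}{d(w',u)}.$$

Multiplying by d(u,w′) proves (6) in this case too.

Suppose that |Q| > m, and take the m + 1 members of Q nearest to u in the graph of ties. Every edge of that graph has an endpoint in Y. So each of these members is within 2m + 1 edges of u. By (6), each has d(u,y) ≤ 2γ(2m + 1) ≤ 1/2. Therefore the mean of |K_u ∩ Y| under ν_u exceeds m/2. Jensen's inequality gives

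$$\frac4\rho\ge\frac1{H(u)}=\mathbb E_{\nu_u}2^{|K_u\cap Y|}>2^{m/2}\ge\frac4\rho,$$

a contradiction. □

The next lemma shows that nodes leaning on different cells hardly help one another, however many cells there are.

**LEMMA 6.** *Let v lean on y, and let Q be the cell of y.*

*(a) v ∈ B_Q.*

*(b) Let y₁, …, y_j be distinct members of Y∖Q, and let v_i lean on y_i. Then*

$$\sum_{i=1}^jP_{v,Y-y}(v_i\in K_v)\le\frac14 .$$

**PROOF.** First note that H(v) ≥ h(v,Y − y)/2 ≥ ρ/2. Next, let S ⊆ Y contain y, have at most two members, and contain y′. By Fact 1, conditioning ν_v on avoiding Y∖S can only increase the probability of avoiding y′. On that event, 2^{−|K_v∩Y|} lies between 1/4 and 1. Hence

$$d(v,y')\le4\,\frac{h(v,(Y\setminus S)+y')}{h(v,Y\setminus S)}. \tag{7}$$

Taking S = {y} gives d(v,y) ≤ 4β ≤ γ. So v is tied to y, which proves (a).

For (b), put X = Y − y and φ_i = P_{v,X}(v_i ∈ K_v). Since v_i leans on y_i, inequality (1) gives

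$$P_{v_i,X-y_i}(y_i\notin K_{v_i})\le\beta.$$

By Fact 1, this bound survives conditioning on v ∈ K_{v_i}, in which case K_{v_i} = K_v.

Consider the outcomes in which K_v contains v_i and avoids X − y_i. Those that also avoid y_i have probability φ_i h(v,X), and they form at most a β fraction. The others contain y_i. Therefore

$$\frac{h(v,X-y_i)}{h(v,X)}\ge1+\Bigl(\frac1\beta-1\Bigr)\varphi_i. \tag{8}$$

If φ_i ≥ η, the right side is at least η/β. Then (7) with S = {y,y_i} gives d(v,y_i) ≤ 4β/η = γ. This would tie v to y_i, although y_i ∉ Q. So φ_i < η for all i.

For any X′ ⊆ X containing y_i,

$$\frac{h(v,X'-y_i)}{h(v,X')}=\frac1{1-P_{v,X'-y_i}(y_i\in K_v)}.$$

By (1), this ratio does not decrease when X′ shrinks. Removing y₁, …, y_j in turn and using (8), we get

$$\prod_i\Bigl(1+\Bigl(\frac1\beta-1\Bigr)\varphi_i\Bigr)\le\frac1{h(v,X)}\le\frac1\rho .$$

Since (1/β − 1)η ≥ e − 1, concavity gives ln(1 + (1/β − 1)φ) ≥ φ/η for 0 ≤ φ ≤ η. Thus Σφ_i ≤ η ln(1/ρ) ≤ ηm/2 = 1/4. □

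## 7. MEETING THE BUDGET

### 7.1 The `Trim` algorithm

`Trim` keeps a *price* λ_Q for every cell, initially 1. It repeats the following steps.

1. Choose the family 𝓢 of the 10t cells with the smallest values of λ_Q·r(B_Q). Let R be their union.
2. Set θ_v = Lλ_Q r_v if v ∈ B_Q for some Q ∈ 𝓢. Set θ_v = Lr_v for all other v ∈ B.
3. Run `Balance` with these thresholds and X₀ = Y∖R, obtaining Z.
4. Call Q ∈ 𝓢 *rigid* if there are distinct nodes z_y ∈ Z, one for each y ∈ Q, such that
$$\hat h\bigl(z_y,(Y-y)\cup(Z-z_y)\bigr)\ge\theta_{z_y}/9.$$
5. If some cell of 𝓢 is rigid, double its price. Otherwise return X = (Y∖R) ∪ Z.

Step 4 is a bipartite matching problem.

### 7.2 Cheap cells remain available

**LEMMA 7.** *At the start of every iteration, Σ_Q 1/λ_Q ≥ 10t, and every price is at most 1/ρ.*

**PROOF.** We maintain a certificate for each cell Q. It is a set W_Q = {z_y : y ∈ Q} of |Q| distinct nodes, where z_y leans on y and

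$$h\bigl(z_y,(Y-y)\cup(W_Q-z_y)\bigr)\ge\tfrac12M\lambda_Q\,r_{z_y}. \tag{9}$$

Initially we take z_y = y, and (9) follows from (5).

Suppose that Q is found rigid. By the accuracy of the sample, each node z = z_y from Step 4 satisfies

$$h\bigl(z,(Y-y)\cup(Z-z)\bigr)\ge\theta_z/10\ge Lr_z/10=2Mr_z/\beta.$$

Together with (5), this shows that z leans on y. Lemma 6(a) then gives z ∈ B_Q, so θ_z = Lλ_Q r_z. Since L ≥ 10M, these nodes satisfy (9) for the doubled price. They become the new certificate.

The left side of (9) is at most 1, so λ_Q ≤ 1/ρ.

We now combine the certificates. Let W be their union. They lie in the disjoint sets B_Q, so |W| = |Y|. For z = z_y ∈ W_Q, define

$$X_z=(Y-y)\cup(W-z).$$

Condition on K_z avoiding (Y − y) ∪ (W_Q − z). By (1) and Lemma 6(b), it then meets W∖W_Q with probability at most 1/4. Thus (9) gives

$$h(z,X_z)\ge\tfrac38M\lambda_Q\,r_z.$$

On the other hand, (4) gives

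$$r_z\ge r(z,x)\ge h(z,X_z)\Bigl(1-\sum_{u\in V}x_u\,P_{z,X_z}(u\in K_z)\Bigr).$$

Divide by h(z,X_z), sum over z ∈ W, and apply Lemma 1. This yields

$$\sum_{z\in W}\frac{r_z}{h(z,X_z)}\ge|W|-x(V)\ge t.$$

By Lemma 5, the left side is at most Σ_Q 8m/(3Mλ_Q). Since M = 30m, this is at most (1/10)Σ_Q 1/λ_Q. □

In particular, there are at least 10t cells, so Step 1 is well defined. Also, each price is doubled at most log₂(1/ρ) times, so `Trim` terminates in polynomial time.

### 7.3 The savings add up

A cell that is not rigid should save an effector. The following lemma shows that a constant fraction of these savings survives when all chosen cells are rebuilt together.

**LEMMA 8.** *If no cell of 𝓢 is rigid, then |Z| ≤ |R| − t.*

**PROOF.** For z ∈ Z, let P_z denote conditioning on K_z avoiding (Y∖R) ∪ (Z − z). By Lemma 4, this event has probability at least θ_z/2 ≥ Lr_z/2. Let n_z = |K_z ∩ R|, and let e_z be its mean under P_z. Put κ = 4M/L = β/5. Inequality (5) and Lemma 1 give

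$$P_z(n_z=0)\le\kappa,\qquad\sum_{z\in Z}e_z\le|R|. \tag{10}$$

In particular e_z ≥ 1 − κ, and so |Z| ≤ 2|R|.

Call z *simple* if P_z(K_z ∩ R = {y}) ≥ 1/4 for some y ∈ R. Assign each simple z to one such y. Then

$$h\bigl(z,(Y-y)\cup(Z-z)\bigr)\ge\theta_z/8,$$

so the pair passes the test in Step 4.

Given that K_z avoids (Y − y) ∪ (Z − z), it also avoids y with probability at most 8h(z,Y)/θ_z ≤ 4κ < 1/2. By Lemma 1, no two nodes are assigned to the same y. A cell whose members all receive a node would therefore be rigid. So the number q of simple nodes satisfies

$$q\le|R|-10t. \tag{11}$$

Next we show that e_z ≥ 5/4 − κ whenever z is not simple. Write φ_y = P_z(y ∈ K_z).

- If φ_y > 1/2 for some y ∈ R, then P_z(n_z ≥ 2) > 1/4. Hence e_z ≥ P_z(n_z ≥ 1) + P_z(n_z ≥ 2) ≥ 5/4 − κ.
- Otherwise, (2) gives κ ≥ ∏_{y∈R}(1 − φ_y) ≥ 4^{−e_z}. Here we used 1 − φ ≥ 4^{−φ} on [0,1/2]. Since κ ≤ 1/16, we get e_z ≥ 2.

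Substituting into (10) gives |R| ≥ (1 − κ)|Z| + (|Z| − q)/4. Using |Z| ≤ 2|R|, then (11) and |R| ≤ 10tm, we conclude that

$$5(|R|-|Z|)\ge|R|-q-8\kappa|R|\ge10t-80\kappa mt\ge5t.\qquad\square$$

### 7.4 The cost of the solution

**PROOF OF THEOREM 1.** The output X of `Trim` lies in B ⊆ A. By Lemma 8, it has at most |Y| − t = k nodes.

Consider the last iteration. The numbers π_Q = 1/λ_Q lie in [0,1], and they sum to at least 10t by Lemma 7. Among all such vectors π, the sum Σ_Q π_Q λ_Q r(B_Q) is minimized by the indicator of the 10t cheapest cells. Therefore

$$\sum_{Q\in\mathcal S}\lambda_Q\,r(B_Q)\le\sum_Q r(B_Q)\le r(B).$$

So the thresholds sum to at most 2L·r(B). Lemma 4 now gives

$$\sum_{v\in B}h(v,X)\le4L\,r(B).$$

By (5), the same bound holds if we returned Y in Section 5.4. Lemma 3 and (4) yield

$$C(X)\le(4L+2)\,\mathrm{OPT}+(8L+2)\,n\rho .$$

We have L = O(log³(1/ρ)) and ρ = c₀(ε/n)². For a small enough absolute constant c₀, the last term is at most ε and L = O(log³(2n/ε)). □

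## 8. THE LIMITS OF THE RELAXATION

We have bounded our solution in terms of the value of (3). No analysis against this lower bound can give a constant factor.

**THEOREM 2.** *There are arbitrarily large symmetric networks, with all nodes active and OPT ≥ 1/n, on which OPT exceeds the value of (3) with B = V by a factor Ω(log n/log log n).*

**PROOF.** Let k be a large multiple of 4. A *group* is a set of nodes connected by edges of probability 1. The network has a central group of k^{13k/4} nodes and k legs. Leg i consists of a group U_i of k³ nodes and a single node s_i. One edge joins U_i to the center and fails with probability k^{−4}. Another joins U_i to s_i and fails with probability k^{−2}. Thus k = Θ(log n/log log n).

Consider any set of at most k effectors. If some leg contains none, then its group is missed with probability at least k^{−4}, at cost at least 1/k. Otherwise each leg contains exactly one effector and the center contains none. There are two cases.

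- At least k/2 effectors lie in the groups U_i. Each corresponding s_i is missed with probability k^{−2}, so the cost is at least 1/(2k).
- At least k/2 effectors are nodes s_i. The center is missed if the outer edges of k/2 of these legs and the inner edges of all other legs fail. This has probability k^{−3k}, so the cost is at least k^{k/4}.

Hence OPT ≥ 1/(2k).

Now put x = 4/k on one node of each U_i, and x = 1 − 4/k on each s_i. Only three kinds of cluster have x(K) < 1.

- The clusters {s_i} contribute k·k^{−2}·(4/k) = 4k^{−2} in total.
- The clusters U_i contribute at most k·k³·k^{−6} = k^{−2}.
- The central cluster has x(K) < 1 only if it contains no s_i and fewer than k/4 of the groups U_i. This has probability at most 2^k (k^{−4})^{3k/4} (k^{−2})^{k/4} = 2^k k^{−7k/2}. Since n ≤ 2k^{13k/4}, the contribution is o(k^{−2}).

So the value of (3) is at most 6k^{−2} for large k, and the gap is at least k/12. □

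## 9. CONCLUSIONS

We asked whether mutual influence makes effectors approximable within the budget. For the Independent Cascade model and 0–1 observations it does, with a polylogarithmic factor and an inverse-polynomial additive error. The reason is structural: the effectors of a suitable initial solution split into cells of logarithmic size, and lower-bound certificates for separate cells combine with only a constant loss.

The result is theoretical, and we have not optimized its constants. It does not cover unequal probabilities in the two directions, such as the co-authorship weights of [12]. We leave open whether the additive term can be removed when OPT is superpolynomially small. The true integrality gap of (3) is also open, as is the existence of a constant-factor algorithm. By Theorem 2, such an algorithm would need a stronger lower bound than (3).
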